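# How Well Can the Coding Rate Reduction Be Maximized without Labels?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without labels, the principle of Maximal Coding Rate Reduction (MCR²) asks for the partition of the data that saves the most bits. We study how much of the optimal saving an efficient algorithm can guarantee. For $m$ unit vectors in $\mathbb R^d$ at precision $\epsilon\le1$, a single cut found by semidefinite programming comes within a factor $O(\min\{m,\ k\log m\,\log(2d/\epsilon^2)\})$ of the best partition into $k$ classes. For isotropic data at fixed precision, whose optimum is at least a $1/\mathrm{polylog}\,k$ fraction of the total rate, the factor is $O(k\log^2k)$. Under the Small-Set Expansion Hypothesis, a factor $k/\mathrm{polylog}\,k$ is unavoidable on such data for large $k$, even if the algorithm may also learn a linear encoder. Under the same hypothesis, for large $k$ it is hard to tell whether almost all or almost none of the rate can be saved. Assuming only $\mathsf{NP}\not\subseteq\mathsf{BPP}$, we rule out every constant factor at fixed precision when $k$ is part of the input. Under that assumption we also rule out the factors $m^{1-\gamma}$ and $\log^{1-\gamma}(1/\epsilon)$, for every $\gamma>0$, when $k=2$ and $\epsilon$ is part of the input.

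## 1 Context and Motivation

Given features $Z=[z_1,\dots,z_m]\in\mathbb R^{d\times m}$ and a partition $\Pi$ of them into $k$ classes, the *rate reduction* $\Delta R=R-R^c$ measures what is saved by coding each class separately. Yu, Chan, You, Song and Ma [YCY+20] proposed to learn both the features and the partition by maximizing it. At the end of their Section 3.2 they leave open how to get close to the global maximum from unlabeled data. We ask how close *any* efficient method can get in the worst case.

**Rate reduction with known labels.** For a given partition and freely chosen features, the maximizers are studied in [YCY+20, CYY+22]. Every critical point of the regularized objective is a local maximizer or a strict saddle [WLP+24], and [WCLJ26] analyzes the geometry near the maximizers through error bounds. Limits on out-of-distribution generalization appear in [ZBLY26]. All these results take $\Pi$ as given.

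**Rate reduction with unknown labels.** Lossy coding was first applied to segmentation by greedy merging [MDHW07]. Deep clustering methods now optimize features and memberships together [DTC+23, HHM+24]. We know of no earlier worst-case approximation guarantee for $\max_\Pi\Delta R$, and no earlier inapproximability result for it.

**Hardness of related objectives.** Hardness is known for kernel clustering [KN09], entropy-based clustering [CL18] and clustering with general utilities [Maj26]. The closest result is that of Hardt and Moitra [HM13]. They show, under the Small-Set Expansion Hypothesis (SSEH), that it is hard to find a subspace containing slightly less than its proportional share of the points. Their result concerns exact containment, whereas a class can have full rank and still compress well. To bound the rate reduction we must control the whole spectrum of every large class.

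**This work: An algorithm and nearly matching lower bounds.** We consider fixed unit-norm features and, for isotropic data, linear encoders. The main findings are these:

1. *One cut is nearly the best guarantee.* Consider isotropic data at fixed precision with a substantial optimum. A single cut loses a factor $k\,\mathrm{polylog}\,k$. Under SSEH and for large $k$, every efficient method loses $k/\mathrm{polylog}\,k$.
2. *Compressibility is hard to detect.* Under SSEH and for large $k$, one cannot tell whether $99\%$ or at most $1\%$ of the rate can be saved. This holds at the precision $\epsilon^2=0.5$ used in [YCY+20].
3. *Precision has a computational price.* If $\mathsf{NP}\not\subseteq\mathsf{BPP}$, the loss must grow almost linearly in $\log(1/\epsilon)$ when $\epsilon$ is part of the input, already for two classes.

## 2 Technical Approach and Method

### 2.1 The Optimization Problem

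Let the columns of $Z$ be unit vectors and let $0<\epsilon\le1$. Put $a=\epsilon^{-2}$ and $\alpha=ad$. A *class* is a function $g:[m]\to[0,1]$, and a partition $\Pi=(g_1,\dots,g_k)$ satisfies $\sum_jg_j=1$. Empty classes are allowed and ignored. With $\mathbb E_i$ denoting the average over samples, define
$$\pi(g)=\mathbb E_i\,g(i),\qquad S_g=\frac{\mathbb E_i\,g(i)z_iz_i^\top}{\pi(g)},\qquad S=\mathbb E_i\,z_iz_i^\top,\qquad r(S)=\tfrac12\log\det(I+\alpha S).$$
Writing $\pi_j=\pi(g_j)$, the objective of [YCY+20] is
$$\Delta R(Z,\Pi)=r(S)-\sum_j\pi_j\,r(S_{g_j}).$$
We study two optima over partitions into $k$ classes:
$$\mathrm{OPT}_k(Z)=\max_\Pi\Delta R(Z,\Pi),\qquad \mathrm{LIN}_k(Z)=\max_{\Pi,\ W\in\mathbb R^{d\times d}:\ \|WZ\|_F^2=m}\Delta R(WZ,\Pi).$$
They satisfy
$$\mathrm{OPT}_k\le\mathrm{LIN}_k\le R_{\max}:=\tfrac d2\log(1+a).$$
Consider the joint program of [YCY+20] with encoder $z\mapsto Wz$ and classwise Frobenius normalization. Its value lies between $\mathrm{OPT}_k$ and $\mathrm{LIN}_k$, so our results on isotropic data apply to it as well. Here $Z$ is *isotropic* if $S=I/d$, in which case $r(S)=R_{\max}$.

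### 2.2 A Score for a Single Class

Let $h$ be the Huber function, equal to $x^2/2$ for $|x|\le1$ and to $|x|-1/2$ otherwise. With $T=(I+\alpha S)^{-1/2}$, define
$$D_g=\alpha T(S_g-S)T,\qquad H(g)=\pi(g)\operatorname{tr}h(D_g),\qquad b=1+2\log(1+\alpha\|S\|).$$
The parameter $b$ counts the bits of precision, up to a constant factor. It is always $O(\log(2d/\epsilon^2))$, and it is $O(\log(2/\epsilon))$ for isotropic data.

We show that $\Delta R$ equals $\sum_jH(g_j)$ up to a factor $O(b)$. Maximizing $H$ is a bilinear problem of Grothendieck type, which leads to the algorithm. For the lower bound in $k$, we build data on which every class has a small score.

### 2.3 Limits of Efficient Rate Reduction

Formal statements and proofs are in Appendix A.

**Theorem 2.1 (Informal Statement).** *For unit-norm data and $\epsilon\le1$:*

- *Achievable: An efficiently computable partition into two classes attains $\mathrm{OPT}_k/O(\min\{m,\,kb\log m\})$. For isotropic data at fixed precision with $\mathrm{LIN}_k=\beta R_{\max}$, it attains $\mathrm{LIN}_k/O(k\log^2(2k/\beta))$.*
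- *Limit in the number of classes: Assume SSEH, fix $\epsilon$ and $\gamma>0$, and let $k$ be a large constant. On isotropic data it is NP-hard to tell $\mathrm{OPT}_k\ge(1-\gamma)R_{\max}$ from $\mathrm{LIN}_k\le\gamma R_{\max}$. It is also NP-hard to tell $\mathrm{OPT}_k\ge R_{\max}/\mathrm{polylog}\,k$ from $\mathrm{LIN}_k=O(R_{\max}\log k/k)$.*
- *Limits without SSEH: Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. With $\epsilon$ fixed and $k$ in the input, $\mathrm{OPT}_k$ has no constant-factor approximation. With $\epsilon$ in the input, $\mathrm{OPT}_2$ has no $\max\{m,b\}^{1-\gamma}$-approximation.*

**Comparison to over-segmentation.** A natural way to ease the problem is to allow more classes than the optimum uses. Under SSEH this helps little. With a linear encoder and $\exp(k^{o(1)})$ classes, an algorithm still loses a factor $k^{1-o(1)}$ against $\mathrm{OPT}_k$.

**Relation to minimizing the compressed rate.** On isotropic data, $R^c=R_{\max}-\Delta R$. So under SSEH no constant factor, independent of $k$, is achievable for minimizing $R^c$ over $k$ classes either.

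**Relation to known techniques.** Our rounding uses the truncation argument for Grothendieck's inequality and its noncommutative version [AN06, NRV14], followed by a level-set argument in the spirit of [BL06]. The reductions start from the hardness theorems of [RST12] and [BGLR25]. The data of Section 3.2 are modeled on the "parallel pancakes" of [DKS17, BRST21], and their small-ball estimate follows the Fourier method of [RV08]. Amplification by linear combinations, used in Section 3.3, goes back to [ABSS97].

## 3 Instantiations of Hard Data

This section defines the three families of hard instances. Appendix A analyzes them.

### 3.1 Sparse Features from Random Walks

Take a regular graph on a vertex set $V$, integers $t,\ell\ge1$, and a perfect square $q$. Coordinates are indexed by $[q]\times V^\ell$, so $d=q|V|^\ell$. Generate a feature as follows.

1. Draw $u\in V$ uniformly.
2. Independently for $i=1,\dots,q$, draw a tuple $y_i\in V^\ell$. One uniformly chosen position holds the endpoint of a $t$-step random walk from $u$. The other positions are independent and uniform.
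3. Draw independent uniform signs $\xi_i$, and output $z=q^{-1/2}\sum_i\xi_ie_{(i,y_i)}$.

The matrix $Z$ has one column for each outcome of these choices, all of which are equally likely. It has polynomial size when $t,\ell,q$ are constants. Its columns are rational unit vectors. It is isotropic because each $y_i$ is uniform and the signs are independent.

If walks tend to stay in a set $A$, the features with $u\in A$ concentrate on tuples that meet $A$, and so they compress. If small sets expand, the one informative position is lost among the other $\ell-1$.

### 3.2 Gaussian Features with Hidden Hyperplanes

Take an integer matrix $A$ with $n$ columns and a constant integer $L$. Put $\sigma=n^{10}$, $d=n^L$ and $\tau=\alpha^{-1/3}$. Draw $G\sim\mathcal N(0,I_n)$ and, independently, a vector $\omega$ with independent uniform entries in $[0,1)$. Set
$$x=A^\top\omega+\operatorname{round}(\sigma G-A^\top\omega),\qquad y=x/\sigma,\qquad z=\frac{(1,\tau y)}{\|(1,\tau y)\|},$$
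and pad $z$ with zeros to dimension $d$. These features span at most $n+1$ dimensions. A short integer vector in $\ker A$ places most of them on a few hyperplanes.

### 3.3 Random Combinations at High Precision

Take nonzero vectors $v_1,\dots,v_n\in\mathbb Z^d$ and integers $t,m$. Draw $t$ of the vectors uniformly with replacement, and add them with independent uniform coefficients in $[m^2]$. Repeat this $m$ times, normalize the results, and set $\epsilon=2^{-m}$. At this precision the coding rate essentially counts dimensions.

## 4 Conclusion and Future Work

Under the stated complexity assumptions, no efficient method approaches the global maximum of the rate reduction on all unlabeled inputs. For fixed features, a single cut has nearly the best possible dependence on each of $k$, $b$ and $m$, taken separately in the regimes above. Much stronger guarantees must therefore use assumptions on the data.

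Three questions remain open. Our near-tight bound in $k$ needs SSEH, and we do not know how to derive it from $\mathsf P\ne\mathsf{NP}$. We do not show that the product $kb$ is necessary when both factors are large. Finally, our results on joint optimization cover square linear encoders with Frobenius normalization. They do not cover deep encoders, or renormalization of each sample after the encoder.

## Appendix A: Approximability of the Rate Reduction

Section A.1 records the two hardness theorems that we cite and two stability lemmas. Section A.2 compares the rate reduction with the score. Section A.3 states the main results, and Sections A.4–A.6 prove them.

**Notations.** Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between lines. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Inner products and $L^p$ norms of functions use the uniform probability measure $\mu$. Inputs $Z$ and $\epsilon^2$ are rational and written in binary.

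### A.1 Preliminaries

**Hardness assumptions.** The expansion of a vertex set is the probability that a random step from it leaves it. SSEH [RS10] states that for every $\eta>0$ there is $\delta>0$ for which the following is NP-hard: decide whether a regular graph has a set of measure $\delta$ with expansion at most $\eta$, or whether all sets of measure $\delta$ have expansion at least $1-\eta$.

**Fact A.1** ([RST12], in the form stated in [WAPL14]). *Assume SSEH. There is an absolute $\eta_0\in(0,1/4]$ such that, for all $k\ge2$, $0<\eta\le\eta_0$ and $\zeta>0$, it is NP-hard to distinguish two cases for a regular graph with random walk operator $P$:*

- *Yes: $V$ splits into $k$ sets $A_j$ of equal size, each with $\langle1_{A_j},P1_{A_j}\rangle\ge(1-2\eta)/k$.*
- *No: every $A\subseteq V$ satisfies $\langle1_A,P1_A\rangle\le\mu(A)^{1+\eta/4}+\zeta$.*

In place of $\mu(A)^{1+\eta/4}$, the cited statement has the noise stability of a Gaussian halfspace of measure $\mu(A)$ at correlation $1-\eta/2$. By Gaussian hypercontractivity, that quantity is at most $\mu(A)^{2/(2-\eta/2)}\le\mu(A)^{1+\eta/4}$.

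**Fact A.2** ([BGLR25]). *For every constant $L>1$, it is NP-hard under randomized reductions to distinguish two cases for a rational subspace $U\subseteq\mathbb R^n$ and an integer $s\le n$:*

- *Yes: $U$ contains a nonzero vector in $\{0,1\}^n$ with at most $s$ ones.*
- *No: every nonzero vector in $U$ has at least $Ls$ nonzero entries.*

**Stability of the rate reduction.** The definitions of Section 2.1 extend to a random vector $z$, with classes given by $[0,1]$-valued random variables. In the next two lemmas the vectors lie in $\mathbb R^{d'}$ and $\alpha\ge1$ is given. For a given $\alpha$, padding with zeros does not change any rate.

**Lemma A.3.** *For random vectors $z,z'$ on one probability space and any partition $\Pi$,*
$$|\Delta R(z,\Pi)-\Delta R(z',\Pi)|\le d'\sqrt\alpha\,\big(\mathbb E\|z-z'\|^2\big)^{1/2}.$$

*Proof.* Let $\mathbb E_g$ denote expectation with weight $g/\pi(g)$. The square roots of the eigenvalues of $S_g$ are the singular values of the map $w\mapsto\langle w,z\rangle$ into the corresponding $L^2$ space. By Weyl's inequality, each moves by at most $(\mathbb E_g\|z-z'\|^2)^{1/2}$ when $z$ is replaced by $z'$. The function $x\mapsto\frac12\log(1+\alpha x^2)$ is $\frac12\sqrt\alpha$-Lipschitz. Sum over singular values, and apply Jensen's inequality over the classes. ∎

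**Lemma A.4.** *Let $z$ be a random unit vector, and let $Z$ consist of $\mathrm{poly}(k,d',\alpha)$ independent copies. With probability at least $0.99$, $|\mathrm{OPT}_k(Z)-\mathrm{OPT}_k(z)|\le1$.*

*Proof.* For $(1+\alpha)^{-1}I\preceq Q\preceq I$, put
$$\mathrm{cost}(Q,z)=\tfrac12\big(\operatorname{tr}Q+\alpha z^\top Qz-\log\det Q-d'\big).$$
Then $r(S_g)=\min_Q\mathbb E_g\,\mathrm{cost}(Q,z)$, with minimizer $(I+\alpha S_g)^{-1}$. Exchanging the two minimizations gives
$$\min_\Pi R^c=\min_{Q_1,\dots,Q_k}\mathbb E\min_j\mathrm{cost}(Q_j,z),$$
and $r(S)$ is the case $k=1$. The integrand is bounded, and Lipschitz in $(Q_j)$, with constants polynomial in $d'$ and $\alpha$. Hoeffding's inequality and a union bound over a net of size $\exp(O(kd'^2\log(2\alpha d')))$ finish the proof. ∎

### A.2 Lower and Upper Bounds for the Rate Reduction

For a symmetric matrix $D$, passing to its eigenbasis shows that
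$$\operatorname{tr}h(D)=\max_{Y=Y^\top,\ \|Y\|\le1}\ \langle Y,D\rangle-\tfrac12\|Y\|_F^2.\tag{1}$$
Thus $H(g)$ is a maximum of linear functions of $g$, and is convex. Let $\psi(x)=x-\log(1+x)\ge0$.

**Lemma A.5.** *Every partition satisfies*
$$\Delta R(Z,\Pi)=\tfrac12\sum_j\pi_j\operatorname{tr}\psi(D_{g_j}),\qquad \tfrac14\sum_jH(g_j)\le\Delta R(Z,\Pi)\le\tfrac b2\sum_jH(g_j).$$

*Proof.* We have $I+D_g=T(I+\alpha S_g)T$ and $\sum_j\pi_jD_{g_j}=0$. These give the identity. The first also gives $I+D_g\succeq(1+\alpha\|S\|)^{-1}I$.

For $x\ge0$, the derivative $\psi'(x)=x/(1+x)$ lies between $h'(x)/2$ and $h'(x)$. For $0\le x<1$,
$$\frac{x^2}2\le\psi(-x)=x^2\sum_{i\ge0}\frac{x^i}{i+2}\le\frac{x^2}2\Big(1+2\log\frac1{1-x}\Big).$$
Hence $h/2\le\psi\le bh$ on the spectrum of $D_g$. ∎

For isotropic data, $D_g=\theta(dS_g-I)$ with $\theta=a/(1+a)\in[\frac12,1)$. In that case
$$H(g)\le\pi(g)\|dS_g-I\|_*\le2d\,\pi(g).\tag{2}$$
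So the normalized score $\bar H(\Pi)=d^{-1}\sum_jH(g_j)$ lies in $[0,2]$. The next lemma shows that it also controls what a linear encoder can gain.

**Lemma A.6.** *Let $Z$ be isotropic, and let $W\in\mathbb R^{d\times d}$ satisfy $\|WZ\|_F^2=m$. With $\bar H=\bar H(\Pi)$,*
$$\Delta R(Z,\Pi)\ge\frac{\bar H\,R_{\max}}{2\log(1+a)},\qquad \Delta R(WZ,\Pi)\le C\,\bar H\log(8/\bar H)\,R_{\max}.$$

*Proof.* The first bound is Lemma A.5. For the second, isotropy gives $\|W\|_F^2=d$. Rotate the output so that the rows of $W$ are orthogonal. Fix $B\ge1$. Let $W_1$ consist of the rows of squared norm at most $B$, and $W_2$ of the rest. For $\Sigma\succeq0$, monotonicity of the determinant and Fischer's inequality give
$$r(W_1\Sigma W_1^\top)\le r(W\Sigma W^\top)\le r(W_1\Sigma W_1^\top)+r(W_2\Sigma W_2^\top),$$
with the same $\alpha$ throughout. Therefore
$$\Delta R(WZ,\Pi)\le\Delta R(W_1Z,\Pi)+r(W_2SW_2^\top).$$
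Since $\log(1+ax)/x$ is decreasing, the last term is at most $\frac d{2B}\log(1+aB)$.

The first term equals
$$\sum_j\pi_j\,\mathrm{KL}\big(\mathcal N(0,I+\alpha W_1S_{g_j}W_1^\top)\,\big\|\,\mathcal N(0,I+\alpha W_1SW_1^\top)\big).$$
The channel $x\mapsto B^{-1/2}W_1x+\mathcal N(0,I-W_1W_1^\top/B)$ sends $\mathcal N(0,I+\alpha B\Sigma)$ to $\mathcal N(0,I+\alpha W_1\Sigma W_1^\top)$. By data processing, the first term is at most the rate reduction of $(Z,\Pi)$ with $a$ replaced by $aB$.

This replacement at most doubles $\theta$, and $h(2x)\le4h(x)$. So Lemma A.5 bounds the first term by $2(1+2\log(1+aB))\,d\bar H$. In total,
$$\Delta R(WZ,\Pi)\le C\log(2B)\,(\bar H+1/B)\,R_{\max}.$$
Take $B=4/\bar H$, or let $B\to\infty$ if $\bar H=0$. ∎

### A.3 Main Results: Limits of Efficient Rate Reduction

All data below have unit-norm columns, and $0<\epsilon\le1$.

**Theorem A.7.** *A deterministic polynomial-time algorithm returns a partition $\widehat\Pi$ into two classes such that, for every $k$:*

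1. *We have*
$$\Delta R(Z,\widehat\Pi)\ge\frac{\mathrm{OPT}_k(Z)}{\min\{m,\ Ckb\log(em)\}}.$$
2. *If $Z$ is isotropic and $\mathrm{LIN}_k(Z)=\beta R_{\max}>0$, then*
$$\Delta R(Z,\widehat\Pi)\ge\frac{\mathrm{LIN}_k(Z)}{C\log(1+a)\,k\log^2(2k/\beta)}.$$

*The bounds hold up to an additive numerical error, and the running time is polynomial in the logarithm of its inverse.*

**Theorem A.8.** *Assume SSEH and fix $\epsilon$. The following problems are NP-hard on isotropic data.*

1. *For $0<\gamma<1/2$ and each fixed $k\ge k_0(\epsilon,\gamma)$, distinguishing*
$$\mathrm{OPT}_k\ge(1-\gamma)R_{\max}\qquad\text{from}\qquad\mathrm{LIN}_k\le\gamma R_{\max}.$$
2. *For each fixed $k\ge k_0(\epsilon)$ and $k\le K\le\exp(k^c)$, distinguishing*
$$\mathrm{OPT}_k\ge\frac{R_{\max}}{(\log K)^C}\qquad\text{from}\qquad\mathrm{LIN}_K\le\frac{C\log k}k\,R_{\max}.$$

**Theorem A.9.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. No polynomial-time algorithm approximates*

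1. *$\mathrm{OPT}_k$ within a constant factor, for any fixed $\epsilon$, when $k$ is part of the input;*
2. *$\mathrm{OPT}_2$ within a factor $\max\{m,b\}^{1-\gamma}$, for any fixed $\gamma>0$, when $\epsilon$ is part of the input.*

### A.4 Proof of Theorem A.7

We first show how to find one class with a high score.

**Lemma A.10.** *One can find in polynomial time a set $\widehat A\subseteq[m]$ such that, up to numerical error, every nonempty $A\subseteq[m]$ satisfies*
$$H(1_{\widehat A})\ge\frac{H(1_A)}{272\log(e/\mu(A))}.$$

*Proof.* **Relaxation.** Put $D_i=\alpha T(z_iz_i^\top-S)T$ and $\mathcal B(f,Y)=\mathbb E_i\,f_i\langle Y,D_i\rangle$. Fix $p\in\{1/m,2/m,\dots,1\}$. Consider random pairs $(f,Y)$, with $f\in\mathbb R^m$ and $Y$ symmetric, such that
$$\mathbb Ef_i^2\le1\ \text{ for all }i,\qquad\mathbb E\|f\|_2^2\le p,\qquad\mathbb EY^2\preceq I.$$
Let $v$ be the maximum of $\mathbb E\mathcal B(f,Y)-\frac p2\mathbb E\|Y\|_F^2$ over such pairs. This is a semidefinite program in the second-moment matrix of $(f,Y)$. By (1), $v\ge H(1_A)$ whenever $\mu(A)=p$.

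Factor an optimal matrix to write $(f,Y)=\sum_l\xi_l(f^l,Y_l)$. Here the signs $\xi_l$ are uniform and 4-wise independent, on a sample space of polynomial size. Put $Q=\frac p2\mathbb E\|Y\|_F^2$, so that $\mathbb E\mathcal B(f,Y)=v+Q$.

**Truncation.** Let $x^\flat$ be $x$ clipped to $[-1,1]$, and let $x^\sharp=x-x^\flat$. Then $|x^\sharp|\le x^2/4$. Apply these maps to the entries of $f$ and to the eigenvalues of $Y$. With $\Gamma=\mathbb EY^2=\sum_lY_l^2\preceq I$,
$$\mathbb EY^4=\Gamma^2+\sum_{l<l'}(Y_lY_{l'}+Y_{l'}Y_l)^2\preceq\Gamma^2+2\sum_lY_l\Gamma Y_l\preceq3\Gamma.$$
The middle step uses $(X+X^\top)^2\preceq2(XX^\top+X^\top X)$.

With $c_0=\sqrt3/4$ we obtain $\mathbb E(Y^\sharp)^2\preceq c_0^2\Gamma$. The scalar case gives $\mathbb E(f_i^\sharp)^2\le c_0^2\,\mathbb Ef_i^2$. So the pairs $(f^\sharp/c_0,Y)$ and $(f^\flat,Y^\sharp/c_0)$ are feasible, and their quadratic penalties are at most $Q$. Each therefore has $\mathbb E\mathcal B\le v+Q$. By bilinearity,
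$$\mathbb E\mathcal B(f^\flat,Y^\flat)\ge(1-2c_0)(v+Q)\ge(v+Q)/8.\tag{3}$$

**Thresholding.** For each $p$ and each outcome of the signs, the algorithm sorts the samples by $\varphi_i=\langle Y^\flat,D_i\rangle$ and tries every prefix and suffix. It returns the set $\widehat A$ of largest score. Write $\widehat H=H(1_{\widehat A})$.

Fix an outcome and any set $J\subseteq[m]$. Compare $J$ with the prefix or suffix of the same size, and use $\pm xY^\flat$ in (1). For $0<x\le1$ this gives
$$x\,|\langle1_J,\varphi\rangle|-\tfrac{x^2}2\mu(J)\|Y^\flat\|_F^2\le\widehat H.$$
Dividing by $x$ and optimizing over $x$ yields
$$|\langle1_J,\varphi\rangle|\le\widehat H+\|Y^\flat\|_F\sqrt{2\widehat H\mu(J)}.$$
Write $f^\flat=\int_0^1(1_{f^\flat>x}-1_{f^\flat<-x})\,dx$, and let $n(x)=\mu\{|f^\flat|>x\}$. Then
$$\mathcal B(f^\flat,Y^\flat)\le2\widehat H+2\|Y^\flat\|_F\sqrt{\widehat H}\int_0^1\sqrt{n(x)}\,dx.$$
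Split the integral at $\sqrt p$. Since $\int_0^12x\,n(x)\,dx=\|f^\flat\|_2^2$, Cauchy–Schwarz bounds the integral by $\sqrt p+\frac12\|f^\flat\|_2\sqrt{\log(1/p)}$.

Now average over the signs, using $\mathbb E\|Y^\flat\|_F^2\le2Q/p$, $\mathbb E\|f^\flat\|_2^2\le p$ and Cauchy–Schwarz. Together with (3), this gives
$$\frac{v+Q}8\le2\widehat H+\sqrt{2\widehat HQ}\,\big(2+\sqrt{\log(1/p)}\big)\le2\widehat H+\frac Q8+4\widehat H\big(2+\sqrt{\log(1/p)}\big)^2.$$
Hence $v\le272\,\widehat H\log(e/p)$.

The semidefinite programs are bounded and strictly feasible. They and the matrix functions can thus be computed to any polynomial number of bits in polynomial time, and these errors enter the inequalities additively. ∎

*Proof of Theorem A.7.* The algorithm returns the best of the cuts that separate $\widehat A$, or a single sample, from the rest.

By concavity of $r$, $\mathrm{OPT}_k$ is at most the rate reduction of the partition into singletons, which is $\sum_i\frac1{2m}\operatorname{tr}\psi(D_i)$. By Lemma A.5, isolating sample $i$ attains at least the $i$-th term. This gives the factor $m$.

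Let $H^*$ be the maximum of $\sum_jH(g_j)$ over partitions into $k$ classes. By convexity it is attained at a partition into sets, so some set $A$ has $H(1_A)\ge H^*/k$. Lemmas A.5 and A.10 give
$$\Delta R(Z,\widehat\Pi)\ge\frac{cH^*}{k\log(e/\mu(A))}.\tag{4}$$
Part 1 follows from $H^*\ge2\,\mathrm{OPT}_k/b$ and $\mu(A)\ge1/m$.

For part 2, put $x=H^*/d$. The function $x\log(8/x)$ increases on $(0,2]$, so Lemma A.6 gives $\beta\le Cx\log(8/x)$. This implies $x\ge c\beta^2$, and then $x\ge c\beta/\log(2/\beta)$. By (2), $\mu(A)\ge x/(2k)$. Substitute these bounds and $d=2R_{\max}/\log(1+a)$ into (4). ∎

### A.5 Proof of Theorem A.8

The first lemma shows that, in the No case, $O(\log\log M)$ steps of the walk flatten any density bounded by $M$. In the Yes case, so few steps still end in the starting part with probability at least $1/\mathrm{polylog}\,M$.

**Lemma A.11.** *Let $\kappa=\eta/16$. There are constants $M_0$ and $C_\eta$, depending only on $\eta$, with the following property. Suppose that the No case of Fact A.1 holds, that $M\ge M_0$, and that $\zeta\le M^{-6}$. If $0\le\phi\le M$ and $\mathbb E\phi\le1$, then*

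1. *$\mathbb E(P\phi-M^{1-\kappa})_+\le M^{-\kappa}$;*
2. *$\|P^t\phi\|_2\le C_\eta$ for all $t\ge C_\eta\log\log M$.*

*Proof.* Let $i_0$ be the least integer with $(1+\kappa)^{i_0}\ge3$. Choose $M_0$ with $M_0^{\kappa/2}\ge\max\{i_0,5\}$.

Suppose that $0\le f\le1$ and $\mathbb Ef\le x$, where $\sqrt\zeta\le x\le1/M_0$. The sets $A=\{f>x^\kappa\}$ and $A'=\{Pf>x^\kappa\}$ have measure at most $x^{1-\kappa}$. Also $f\le1_A+x^\kappa$. Applying the No condition to $A\cup A'$ gives
$$\mathbb E(Pf-x^\kappa)_+\le\langle1_{A'},P1_A\rangle\le(2x^{1-\kappa})^{1+4\kappa}+\zeta\le5x^{1+2\kappa}\le x^{1+\kappa}.\tag{5}$$
Taking $f=\phi/M$ and $x=1/M$ proves part 1.

For part 2, set $f_0=\phi/M$, $x_i=M^{-(1+\kappa)^i}$ and $f_{i+1}=(Pf_i-x_i^\kappa)_+$. For $i<i_0$ we have $x_i\ge M^{-3}\ge\sqrt\zeta$. So (5) gives $\mathbb Ef_{i+1}\le x_{i+1}$ by induction. Since $Pf_i\le f_{i+1}+M^{-\kappa}$,
$$P^{i_0}\phi\le i_0M^{1-\kappa}+Mf_{i_0}\le M^{1-\kappa/2}+Mf_{i_0},\qquad\|Mf_{i_0}\|_2\le M^{-1/2}.$$
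Thus $P^{i_0}\phi$ is a sum of two terms. One is nonnegative, has mean at most $1$, and is bounded by $M^{1-\kappa/2}$. The other has $L^2$ norm at most $M^{-1/2}$.

Repeat this step on the first term until its bound falls below $M_0$. This takes $O_\eta(\log\log M)$ rounds. The bound falls by a factor of at least $5$ in each round, so the norms of the second terms sum to at most $2$. As $P$ is an $L^2$ contraction, $\|P^t\phi\|_2\le M_0+2$ from then on. ∎

Now consider the data of Section 3.1. For a class $g$ of mass $\pi$, define
$$\bar g(u)=\mathbb E[g\mid u],\qquad\phi_g=P^t\bar g/\pi,\qquad F_g(y)=\frac1\ell\sum_{p=1}^\ell\phi_g(y^{(p)}),$$
where $y^{(p)}$ is the $p$-th entry of the tuple $y$. Under the class $\bar g$, each tuple $y_i$ has density $F_g$. So $dS_{\bar g}$ is diagonal, with entry $F_g(y)$ at coordinate $(i,y)$. The next lemma handles arbitrary classes, including those that depend on the tuples and signs.

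**Lemma A.12.** *For any decomposition $\phi_g=\phi'+\phi''$,*
$$\frac{H(g)}d\le\frac2q+\pi\Big(\frac{\|\phi'\|_2^2}\ell+2\|\phi''\|_1\Big).$$

*Proof.* Let $Y$ be symmetric with $\|Y\|_F=1$, and write $w_i=(i,y_i)$. Then
$$z^\top Yz=\frac1q\sum_iY_{w_iw_i}+\frac2q\sum_{i<i'}\xi_i\xi_{i'}Y_{w_iw_{i'}}.$$
Given $u$, the summands are uncorrelated. Unconditionally, each value of $w_i$, and hence each value of $(w_i,w_{i'})$, has probability at most $q/d$. Therefore $\mathbb E\operatorname{Var}(z^\top Yz\mid u)\le2/(qd)$. By Cauchy–Schwarz,
$$\pi\langle Y,S_g-S_{\bar g}\rangle=\mathbb E\big[g\,(z^\top Yz-\mathbb E[z^\top Yz\mid u])\big]\le\sqrt{2\pi/(qd)}.$$
So $X_0=d(S_g-S_{\bar g})$ satisfies $\|X_0\|_F^2\le2d/(q\pi)$.

Write $dS_{\bar g}-I=X'+X''$, where the diagonal matrices $X'$ and $X''$ average $\phi'-\mathbb E\phi'$ and $\phi''-\mathbb E\phi''$ over the $\ell$ positions. The positions of a uniform tuple are independent, so $\|X'\|_F^2\le d\|\phi'\|_2^2/\ell$. Also $\|X''\|_*\le2d\|\phi''\|_1$. By (1) and $\theta\le1$,
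$$\operatorname{tr}h(D_g)\le\tfrac12\|X_0+X'\|_F^2+\|X''\|_*\le\|X_0\|_F^2+\|X'\|_F^2+\|X''\|_*.$$
Multiplying by $\pi/d$ proves the claim. ∎

*Proof of Theorem A.8.* We reduce from Fact A.1 with $\zeta\le M^{-6}$, where $M$ is chosen below. Take a perfect square $q\ge M$. Use (2) for classes of mass below $1/M$, and Lemma A.12 for the others. Every partition into $K$ classes then satisfies
$$\bar H(\Pi)\le\frac{4K}M+\max_{g:\ \pi(g)\ge1/M}\Big(\frac{\|\phi_g'\|_2^2}\ell+2\|\phi_g''\|_1\Big),\tag{6}$$
for any choice of decompositions $\phi_g=\phi_g'+\phi_g''$. For the classes in the maximum, $\bar g/\pi(g)$ is a density bounded by $M$. So Lemma A.11 applies to them in the No case.

In the Yes case we use the classes $g_j=1_{\{u\in A_j\}}$, for which $g_j=\bar g_j$. Let $\mathcal U_j$ be the set of tuples that meet $A_j$, and let $\rho_j=k\langle1_{A_j},P^t1_{A_j}\rangle$. Then
$$\mu(\mathcal U_j^c)=(1-1/k)^\ell,\qquad\mathbb E\big[F_{g_j}1_{\mathcal U_j^c}\big]=(1-\rho_j)(1-1/k)^{\ell-1}.\tag{7}$$

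**Part 1.** Take $t=1$, $\ell=\lceil\eta k\rceil$, $K=k$ and $M=k^{1+\kappa}$, with $k\ge1/\eta$.

In the Yes case, $\mu(\mathcal U_j)\le\ell/k\le2\eta$. By (7), $F_{g_j}$ has mass at most $2\eta$ outside $\mathcal U_j$. Use Jensen's inequality on $\mathcal U_j$, and $\log(1+x)\le x$ outside it. This gives
$$r(S_{g_j})=\frac d2\,\mathbb E\log(1+aF_{g_j})\le\frac d2\Big(2\eta\log\Big(1+\frac a{2\eta}\Big)+2\eta a\Big).$$
Fix $\eta=\eta(\epsilon,\gamma)$ so small that this is at most $\gamma R_{\max}$. Then $\mathrm{OPT}_k\ge(1-\gamma)R_{\max}$.

In the No case, take $\phi_g'=\min\{\phi_g,M^{1-\kappa}\}$. Then $\|\phi_g'\|_2^2\le M^{1-\kappa}=k^{1-\kappa^2}$, and Lemma A.11 gives $\|\phi_g''\|_1\le M^{-\kappa}$. By (6),
$$\bar H(\Pi)\le6k^{-\kappa}+k^{-\kappa^2}/\eta.$$
This tends to $0$ as $k$ grows. So Lemma A.6 gives $\mathrm{LIN}_k\le\gamma R_{\max}$ for large $k$.

**Part 2.** Take $\eta=\eta_0$, $\ell=k$ and $M=kK$. Let $t$ be the least even integer with $t\ge C_\eta\log\log M$.

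In the No case, take $\phi_g''=0$. Lemma A.11 and (6) give $\bar H(\Pi)\le C/k$. Lemma A.6 then gives $\mathrm{LIN}_K\le CR_{\max}\log k/k$.

In the Yes case, apply Jensen's inequality to the spectral measure of $P$ at $1_{A_j}$. Since $t$ is even,
$$\rho_j\ge(1-2\eta_0)^t\ge\rho:=(\log K)^{-C_1}$$
for an absolute constant $C_1$. If $c$ is small enough, $K\le\exp(k^c)$ implies $\rho\ge2/k$ for large $k$. Then (7) gives
$$\|F_{g_j}-1\|_1\ge2(\rho_j-1/k)(1-1/k)^{k-1}\ge\rho/e.$$
The function $h$ is even and convex, and $\theta\ge1/2$. Hence $\bar H(\Pi)\ge h(\rho/(2e))=\rho^2/(8e^2)$. By Lemma A.6, $\mathrm{OPT}_k\ge R_{\max}/(\log K)^{2C_1+1}$ once $k\ge k_0(\epsilon)$. Decreasing $c$ if necessary makes the two cases disjoint. ∎

### A.6 Proof of Theorem A.9

For part 1 we use the data of Section 3.2. Apply Fact A.2 with gap $L^2$, where $L\ge13$, and write $U=\ker A$ with $A$ integral. We may assume that $n$ is large, by appending coordinates on which $U$ vanishes. Put $\lambda=L\sqrt s$.

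**Lemma A.13.** *In the No case, every unit vector $w$ and every real $w_0$ satisfy*
$$\mathbb P\big(|w_0+\langle w,x\rangle|\le1/\lambda\big)\le\frac{C_0}{\lambda\sigma},$$
*where $C_0$ is an absolute constant.*

*Proof.* Let $p$ be the density of $\sigma G$ plus an independent uniform point of $[-\frac12,\frac12]^n$. Its Fourier transform satisfies $|\hat p(\xi)|\le e^{-2\pi^2\sigma^2\|\xi\|^2}$. Given $\omega$, the vector $x$ has mass function $p$ on $A^\top\omega+\mathbb Z^n$.

For $u\in\mathbb Z^n$, the mean of $e^{2\pi i\langle u,A^\top\omega\rangle}$ is $1$ if $Au=0$, and $0$ otherwise. Poisson summation therefore gives
$$\big|\mathbb Ee^{2\pi i\langle\xi,x\rangle}\big|\le\sum_{u\in U\cap\mathbb Z^n}e^{-2\pi^2\sigma^2\|\xi-u\|^2}.$$
Every nonzero $u$ in this sum has $\|u\|\ge\lambda$. If $\|\xi\|\le\lambda/2$, then $\|\xi-u\|\ge\|u\|/2$. The terms with $u\neq0$ then sum to at most $(1+3e^{-\sigma^2})^n-1\le e^{-\sigma}$.

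Esseen's inequality bounds the probability in the lemma by
$$\frac C\lambda\int_{-\lambda/2}^{\lambda/2}\big|\mathbb Ee^{2\pi it\langle w,x\rangle}\big|\,dt\le\frac C{\lambda\sigma}+Ce^{-\sigma}.$$
For large $n$ the second term is smaller than the first. ∎

*Proof of Theorem A.9, part 1.* Take $k=2\lceil2\sigma\sqrt s\rceil+2$ and $\delta=2C_0/(\lambda\sigma)$. Then $k\delta\le C/L$, and both $\log k$ and $\log(1/\delta)$ are at most $11\log n$.

We first analyze the population. Put $z'=(1,\tau y)$, so that $\|z-z'\|\le\tau^2\|y\|^2/2$. By Lemma A.3, replacing $z$ by $z'$ changes any rate reduction by $O(n^2\alpha^{-1/6})=o(1)$.

Let $\Sigma_g$ and $\Sigma_g^0$ be the second-moment matrices of $(1,y)$ and $(1,G)$ in the class $g$. Since $\|y-G\|\le n^{-9}$, the square roots of their ordered eigenvalues differ by at most $n^{-9}$. Put $\Lambda=\operatorname{diag}(\tau^3,\tau I_n)$. For the whole population $\Sigma^0=I$. Hence $\log\det(\Sigma+\Lambda)=o(1)$ and $\operatorname{tr}(\Sigma+\Lambda)=n+1+o(1)$. Rescaling coordinates now gives
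$$2\Delta R(z',\Pi)=-\sum_j\pi_j\log\det(\Sigma_{g_j}+\Lambda)+o(1).\tag{8}$$

**Yes case.** Let $u\in U$ be the Boolean vector. Then $\langle u,x\rangle$ is an integer. With probability at least $2/3$, its absolute value is at most $2\sigma\sqrt s$. Make one class for each integer in this range, and one class for the rest.

In each class of the first kind, $\Sigma_g$ is singular, so $\Sigma_g+\Lambda$ has an eigenvalue at most $\tau$. Applying $\log x\le x-1$ to all other eigenvalues gives
$$\sum_j\pi_j\log\det(\Sigma_{g_j}+\Lambda)\le\tfrac23\log\tau+1+o(1).$$
By (8), $\mathrm{OPT}_k(z)\ge\frac19\log\alpha-1$.

**No case.** In a class $g$, the law of $G$ has density at most $1/\pi(g)$ with respect to $\mathcal N(0,I)$. Its relative entropy is thus at most $\log(1/\pi(g))$. Gaussians maximize entropy for a given covariance, so
$$\operatorname{tr}\psi(\Sigma_g^0-I)\le2\log(1/\pi(g)).\tag{9}$$
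Since $\sum_j\pi_j\Sigma^0_{g_j}=I$, it follows that $-\sum_j\pi_j\log\det\Sigma_{g_j}^0\le2\log k$.

Call an eigenvalue of $\Sigma_g^0$ *small* if it is below $n^{-10}$. By (9), there are at most $\log(1/\pi(g))/\log n$ small eigenvalues. Each other eigenvalue keeps at least a fraction $(1-n^{-4})^2$ of its value on passing to $\Sigma_g+\Lambda$. So if $\Sigma_g+\Lambda\succeq\nu_gI$ with $\nu_g\le1$, then
$$-\log\det(\Sigma_g+\Lambda)\le-\log\det\Sigma_g^0+\frac{\log(1/\pi(g))}{\log n}\log\frac1{\nu_g}+o(1).\tag{10}$$

We can always take $\nu_g=1/\alpha$. If $\pi(g)\ge\delta$, we claim that we can take $\nu_g=n^{-24}$. Let $(w_0,w)$ be a unit vector.

- If $\|w\|\ge1/(4n)$, Lemma A.13 gives $|w_0+\langle w,y\rangle|\ge1/(4n\lambda\sigma)$ outside an event of probability at most $\delta/2$.
- If $\|w\|<1/(4n)$, then $|w_0+\langle w,y\rangle|\ge1/2$ unless $\|y\|>n$. That event also has probability at most $\delta/2$.

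In both cases the bound holds on at least half of the mass of the class. So $\Sigma_g\succeq(32n^2\lambda^2\sigma^2)^{-1}I\succeq n^{-24}I$, as claimed.

The classes of mass below $\delta$ satisfy $\sum\pi_j\log(1/\pi_j)\le k\delta\log(1/\delta)$. Combining this with (8) and (10),
$$2\Delta R(z,\Pi)\le26\log k+11k\delta\log\alpha+o(1)\le\frac CL\log\alpha,$$
where the last step uses $\log\alpha\ge L\log n$.

The two population optima thus differ by a factor $\Omega(L)$. Draw polynomially many samples, and approximate each within $1/\alpha$ by a rational unit vector. Polynomially many random bits suffice for this, except with negligible probability. By Lemmas A.3 and A.4, with probability at least $0.98$ the optimum changes by at most $2$. Since $L$ is an arbitrary constant, part 1 follows. ∎

*Proof of Theorem A.9, part 2.* Apply Fact A.2 with an integer gap $L>\max\{5,5/\gamma\}$. If $U=0$, answer No. Otherwise delete the coordinates on which $U$ vanishes. If now $Ls>n$, the No case is impossible, so assume $Ls\le n$.

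Let $v_1,\dots,v_n\in\mathbb Z^d$ be the rows of an integer basis matrix of $U$. Let $N\ge\max\{n,d\}$ bound its bit length, and assume that $N$ is large. Use the data of Section 3.3 with
$$m=N^L,\qquad t=\Big\lceil\frac n{Ls}\log m\Big\rceil.$$
Then $\log\alpha$ and $b$ are both $\Theta(m)$. Let $x_1,\dots,x_m$ be the integer vectors before normalization. They satisfy $\|x_i\|\le e^N$, and all are nonzero with probability at least $1-1/m$.

Since $\Delta R$ is convex in $\Pi$, it suffices to consider partitions into sets. A class that spans $\mathbb R^d$ contains $d$ of the $x_i$ whose determinant is a nonzero integer. Thus $\det S_g\ge m^{-d}e^{-2dN}$. Together with $S_g\preceq I$, this gives
$$r(S_g)=\tfrac d2\log\alpha\pm O(N^2)\qquad\text{for every spanning class.}\tag{11}$$

**No case.** A fixed hyperplane contains $x_i$ with probability at most $(1-Ls/n)^t+m^{-2}\le2/m$. Fix fewer than $d$ of the samples. Their span contains $j$ further samples with probability at most $2^j/j!$. Take $j=\lceil2d\log m\rceil$ and a union bound over at most $m^d$ choices. With probability $1-o(1)$, no hyperplane contains more than $3d\log m$ samples.

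On this event the data span $\mathbb R^d$. A class that does not span contributes at most $(3d\log m/m)\,r(S)=O(N^2\log m)$ to $\Delta R$. By (11), a spanning class contributes $O(N^2)$. Hence $\mathrm{OPT}_2=O(N^2\log m)$.

**Yes case.** If the data do not span $\mathbb R^d$, the reduction answers Yes directly, which is safe by the preceding paragraph. So assume that they span. Some hyperplane contains all but $s$ of the $v_i$. It contains each $x_i$ with probability at least $(1-s/n)^t\ge m^{-2/L}/e$. With probability $1-o(1)$, it therefore contains a fraction $\pi\ge m^{-2/L}/6$ of the samples.

Separating these samples from the rest gives $R^c\le\frac12(d-\pi)\log(1+\alpha)$. By (11) applied to the whole data set,
$$\mathrm{OPT}_2\ge\tfrac\pi2\log\alpha-O(N^2)=\Omega(m^{1-2/L}).$$

Since $N=m^{1/L}$, the two cases differ by a factor $\Omega(m^{1-4/L}/\log m)$. This exceeds any constant multiple of $\max\{m,b\}^{1-\gamma}$ for large $N$. Finally, replace the features by rational unit vectors within distance $1/\alpha$. This takes polynomially many bits and, by Lemma A.3, changes the optimum by $o(1)$. ∎
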